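\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Nearly Tight Bounds on the Order of Linear Aggregate Models of Heterogeneous Thermostatic Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An aggregate model replaces a large population of responsive loads by a small dynamical system. Bin models, discretized Fokker--Planck equations and cluster models are all linear in their state. This paper asks how small such a model can be. We consider thermostatic loads with linear RC dynamics of any order, with the sensor and the heat source at the same node. Their parameters lie in a compact set, and they are subject to noise and random switching of intensity $\varepsilon$. The model must predict the metered power within $\delta$ after at most $J\ge2$ commands, with waiting times up to $H$. The commands come from a finite menu of smooth switching commands and slow setpoint ramps. Let $\Lambda=\min\{H,1/\varepsilon\}$. Suppose that the cycling frequency has a square-integrable density and that some command in the menu produces an echo. We prove that, for $\Lambda^{-1/2}\le\delta\le\delta_0$, the least order lies between $c\,\delta^{-2}\log\Lambda/\log(1/\delta)$ and $C\delta^{-2}\log\Lambda$. Every such population has commands that produce an echo. The same bounds hold for the number of parameter clusters, so random sampling of the parameters is optimal up to a factor of order $\log(1/\delta)$. For a population with finitely many parameter values, the order is bounded independently of $\Lambda$.
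\end{abstract}

\section{Introduction}

Air conditioners, heaters and refrigerators can shift their consumption when an operator broadcasts a command. To plan such commands, the operator needs a model of the total power of a large population of these thermostatically controlled loads (TCLs). One can always simulate a random sample of the loads. The purpose of aggregate modeling is to find something smaller.

Malham\'e and Chong~\cite{MC} described a homogeneous population of first-order TCLs by coupled Fokker--Planck equations. Their work was followed by transport models~\cite{Bashash}, Markov chain models~\cite{Koch,Mathieu} and models with second-order thermal dynamics~\cite{Zhang}. Zhao and Zhang~\cite{ZZ} unified this literature. They modeled a population by a stochastic hybrid system (SHS) with diffusion, forced switching and random switching, and derived its forward equation and boundary conditions in any dimension.

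The remaining difficulty is that the parameters differ from load to load. Some authors represent this heterogeneity by additional diffusion~\cite{Moura}. Zhao and Zhang argue that this is inadequate and use several homogeneous clusters instead. They prove convergence at a fixed time as the number of sampled parameters grows, and they point to a trade-off between accuracy and complexity~\cite[Sec.~V-E]{ZZ}. Finite-horizon error bounds for Markov chain abstractions are given in~\cite{Soudjani}. Heterogeneity also damps the aggregate response~\cite{Callaway,Metivier}, which suggests that a model of small fixed order might suffice. To our knowledge, no lower bound on the order was known.

This paper determines the trade-off up to a logarithmic factor. We study the SHS of~\cite{ZZ} for loads with linear RC dynamics of any order, a collocated sensor and heat source, parameters in a compact set, and noise intensity $\varepsilon$. The population starts in the noise-free steady state. It receives at most $J\ge 2$ commands from a finite menu of smooth switching commands and slow setpoint ramps, with waiting times up to $H$. Let $N(\delta)$ be the least order of a model that is linear in its state and predicts the metered power within $\delta$. Put $\Lambda=\min\{H,1/\varepsilon\}$. If the cycling frequency has a square-integrable density and the menu contains an \emph{echoing} command (Definition~\ref{def:echo}), then
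\begin{equation}\label{eq:main}
c\,\frac{\log\Lambda}{\delta^{2}\log(1/\delta)}\le N(\delta)\le C\,\frac{\log\Lambda}{\delta^{2}},
\qquad \Lambda^{-1/2}\le\delta\le\delta_0 .
\end{equation}
The least number of clusters satisfies the same bounds. The order of the loads and the number of uncertain parameters affect only the constants.

The first contribution is the lower bound. A heterogeneous population that appears to have settled still carries the time of an earlier command, and a second command turns this information into a delayed change of demand. We show that a command which switches on the loads closest to their threshold produces such an echo in \emph{every} population of the above kind. The lower bound also holds when the only commands are momentary setpoint pulses.

The second contribution is a representation of the response as a mixture of exponentials in the waiting times. Its error is $O(\varepsilon)$, uniformly over all waiting times. Sampling this mixture gives the upper bound. It also gives a version of the sampling result of~\cite{ZZ} for the aggregate power that is quantitative and uniform in time.

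Several ideas come from elsewhere. Echoes are classical for spins~\cite{Hahn} and are known for populations of phase oscillators~\cite{Ott}. Phase models have been used for TCLs~\cite{Bomela}. Phase reduction near a cycle is developed for hybrid systems in~\cite{Burden,Shirasaka} and for smooth noisy systems in~\cite{Giacomin}. We use the perturbed test function method~\cite{Kushner}, the sampling argument of Maurey and Barron~\cite{Barron,Rahimi}, and the relation between order and Hankel rank~\cite{Petreczky}. The last step of the lower bound is Alon's argument on perturbed identity matrices~\cite{Alon}, applied to an integral kernel.

Section~II explains the echo in a simple case. Section~III describes the loads and the commands, and Section~IV states the modeling problem. Section~V contains the main results and Section~VI gives three applications. Section~VII concludes. The main proofs are in the Appendix.

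\textbf{Notation}: We write $\ii=\sqrt{-1}$, $E$ for expectation, and $\|\cdot\|_k$ for the $C^k$ norm. Positive constants such as $c$, $C$, $\gamma$, $\delta_0$, $\Lambda_0$, and those in $O(\cdot)$, may depend on the parameter set, the parameter distribution, the random switching profile, the menu, $J$ and the metering window. They never depend on $\delta$, $H$, $\varepsilon$, the waiting times or the individual load. The values of $c$ and $C$ may change from line to line.

\section{Motivating Example}

Consider idealized loads whose temperature rises and falls at the same constant speed. Each load has a phase $\varphi\in[-\pi,\pi)$, taken modulo $2\pi$, and is ON when $\varphi\in[0,\pi)$. The phase advances at a frequency $\omega$, which has a density across the population. The initial phase $\varphi_0$ is uniform and independent of $\omega$, so half of the loads are ON.

A command that switches all loads ON replaces $\varphi$ by $|\varphi|$. Send it at time $0$ and again at a large time $s$. Just before the second command, the phase $\psi=|\varphi_0|+\omega s$ is nearly uniform and nearly independent of $\varphi_0$. The demand has therefore returned to normal.

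Now look at time $2s$. A load that was OFF just before time $s$ has phase $-\psi+\omega s=-|\varphi_0|$, whatever its frequency, so it is OFF. Any other load has phase $2\psi-|\varphi_0|$, which is nearly uniform. Hence the ON fraction at time $2s$ tends to $1/4$ as $s\to\infty$. The demand is halved at a moment when no command is sent.

To predict this echo, a model must keep the value of $s$ in its state while its output is flat. We will show that the effect persists for loads of any order, and compute what it costs.

\section{A Hybrid System Model for Thermostatic Loads}

A load has a mode $q\in\{0,1\}$ (OFF or ON) and a continuous state $x\in\R^n$. We write $\xi=(q,x)$. Without noise,
\begin{equation}\label{eq:ode}
\dot x_i=f_i(q,x):=\alpha_i(q-x_i),\qquad i=1,\dots,n .
\end{equation}
The normalized temperature is $\nu\cdot x$ and the power is $hq$. Under a broadcast setpoint offset $\upsilon(t)$, the position in the deadband is
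\[
\ell=\frac{\nu\cdot x-a-g\upsilon}{b-a}.
\]
The load switches ON when $\ell$ reaches $0$ and OFF when $\ell$ reaches $1$. With the noise matrix $\sigma$ of the next section, the parameter is $\theta=(\alpha,\nu,a,b,g,h,\sigma)$.

\begin{assumption}\label{as:par}
The parameter ranges over a compact set $\Theta$ on which $0<\alpha_1<\dots<\alpha_n$, $\nu_i>0$, $\sum_i\nu_i=1$, $0<a<b<1$, $g>0$, $h>0$ and $\sigma\ne0$.
\end{assumption}

\begin{example}[RC networks]
Let a thermal network have a positive diagonal capacitance matrix $\mathsf C$ and a symmetric positive definite conductance matrix $\mathsf G$. Suppose that the heat source and the sensor are at the same node. Diagonalizing $\mathsf C^{-1/2}\mathsf G\mathsf C^{-1/2}$ shows that the transfer function is a multiple of $\sum_i\nu_i\alpha_i/(s+\alpha_i)$, with distinct $\alpha_i>0$ and with $\nu_i>0$. An affine change of the temperature scale gives~\eqref{eq:ode}, for heating or for cooling. The air and mass model of~\cite{Zhang,ZZ}, with the controlled heat flow delivered to the air, is the case $n=2$.
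\end{example}

A \emph{profile} is a nonnegative function of $(\theta,q,\ell)$ that is smooth in $(\theta,\ell)$ and vanishes unless $\ell$ lies in a fixed compact subset of $(0,1)$. There are two kinds of commands.
\begin{enumerate}
\item A \emph{switching command} is a profile $\beta\le1$. At one instant, each load independently changes its mode with probability $\beta(\theta,q,\ell)$. Commands of this type are used in~\cite{Koch,Mathieu}.
\item A \emph{ramp} is a smooth setpoint path on a bounded time interval. It is constant near both ends and satisfies
\begin{equation}\label{eq:slow}
g|\dot\upsilon|<\alpha_1\min\{a+g\upsilon,\;1-b-g\upsilon\}\qquad\text{for all }\theta\in\Theta .
\end{equation}
Its final value is held until the next ramp. A setback program consists of two ramps.
\end{enumerate}
A \emph{menu} is a finite set of commands. The \emph{resting setpoints} are $0$ and the end values of its ramps.

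\section{The Aggregate Modeling Problem}

\subsection{SHS Model for the Population}

Following~\cite{ZZ}, we describe the population by one randomly chosen load. Its parameter $\theta$ has a given distribution on $\Theta$, and
\begin{equation}\label{eq:sde}
dx=f(q,x)\,dt+\sqrt\varepsilon\,\sigma\,dW,\qquad 0\le\varepsilon\le1,
\end{equation}
where $W$ is a standard Wiener process. Besides the forced switchings, the mode changes at random with intensity $\varepsilon\lambda$. Here $\lambda$ is a fixed profile, possibly zero.

Fix a menu and an integer $J\ge2$. A \emph{program} is a sequence $\bu=(u_1,\dots,u_j)$ of $1\le j\le J$ commands from the menu, along which the setpoint starts at $0$ and is continuous. The command $u_1$ starts at time $0$. After $u_i$ ends, the operator waits for a time $s_i\ge0$. Let $t_e$ be the end of the last wait. The metered power per load is
\[
Y^\theta_\bu(s)=h\int_0^\infty w(r)\,E[q(t_e+r)\mid\theta]\,dr,\qquad Y_\bu(s)=E\,Y_\bu^\theta(s),
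\]
where $s=(s_1,\dots,s_j)$. The metering window $w\in C_c^\infty(0,\infty)$ is a fixed probability density, which may be arbitrarily narrow.

\subsection{Linear Models and Cluster Models}

\begin{defn}\label{def:lin}
A \emph{linear model of order $N$} consists of a vector $\mathsf z_0\in\R^N$, a matrix $\mathsf B_u$ for each command, and a matrix $\mathsf A_\upsilon$ and a row vector $\mathsf c_\upsilon$ for each resting setpoint. If $\upsilon_i$ is the setpoint after $u_i$, its prediction is
\[
\widehat Y_\bu(s)=\mathsf c_{\upsilon_j}e^{\mathsf A_{\upsilon_j}s_j}\mathsf B_{u_j}\cdots e^{\mathsf A_{\upsilon_1}s_1}\mathsf B_{u_1}\mathsf z_0 .
\]
\end{defn}

Every system $\dot{\mathsf z}=\mathsf A(\upsilon,\dot\upsilon)\mathsf z$ with linear resets at the switching commands and a linear output has this form. This includes continuous-time bin models, bilinear models and linear discretizations of forward equations, with or without added diffusion. The dependence on the commands is arbitrary. No stability, positivity or bound on the coefficients is required.

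\begin{defn}
A \emph{cluster model of size $K$} predicts $\widehat Y_\bu=\sum_{k=1}^K\rho_kY_\bu^{\theta^k}$, where $\theta^k\in\Theta$, $\rho_k\ge0$ and $\sum_k\rho_k=1$.
\end{defn}

This is the method of~\cite[Sec.~V-E]{ZZ}, with each forward equation solved exactly.

Let $1\le H\le\infty$. A model is \emph{$\delta$-accurate} if $|\widehat Y_\bu(s)-Y_\bu(s)|\le\delta$ for all programs and all finite waits $s_i\le H$. Let $N(\delta)$ be the least order of a $\delta$-accurate linear model, and $K(\delta)$ the least size of a $\delta$-accurate cluster model. We assume that $\Lambda=\min\{H,1/\varepsilon\}$ is finite.

\section{The Order of Aggregate Models}

\subsection{Preliminaries on the Noise-Free Load}

For $\Delta>0$, the box $Q=[-\Delta,1+\Delta]^n$ is invariant under~\eqref{eq:ode} in both modes. If $x\in Q$ and $\ell=1$, then
\[
\nu\cdot f(1,x)=\sum_i\nu_i\alpha_i(1+\Delta-x_i)-\Delta\sum_i\nu_i\alpha_i\ge\alpha_1(1-b-g\upsilon)-\Delta\alpha_n .
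\]
Likewise $-\nu\cdot f(0,x)\ge\alpha_1(a+g\upsilon)-\Delta\alpha_n$ if $\ell=0$. By~\eqref{eq:slow} and compactness, we can fix $\Delta$ so that both bounds exceed $g|\dot\upsilon|$ by a uniform margin. Then all noise-free switchings in $Q$ are transversal. By the implicit function theorem, the time and the state of the $k$th switching are smooth functions of the initial time and state. For each $k$, their derivatives are bounded uniformly in $\theta$. The time between consecutive switchings lies in a fixed interval $[c,C]$.

For a given setpoint, let
\[
M=\{(1,x):x\in Q,\ \ell\le1\}\cup\{(0,x):x\in Q,\ \ell\ge0\}.
\]
A function on $M$ is \emph{smooth} if it is $C^\infty$ up to the boundary on each of these two polytopes. It is \emph{matched} if $U(0,x)=U(1,x)$ whenever $\ell\in\{0,1\}$. This is the generator boundary condition of~\cite[Prop.~1]{ZZ}. The generator is $L_0+\varepsilon L_1$, where
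\[
L_0U=f\cdot\nabla U,\qquad L_1U=\tfrac12\operatorname{Tr}(\sigma\sigma^T\nabla^2U)+\lambda\,\bigl(U(1-q,x)-U(q,x)\bigr).
\]
Now fix a resting setpoint. Let $\Phi_s$ be the noise-free hybrid flow. Let $\cS$ be the space of smooth $U$ such that $L_0^kU$ is matched for every $k\ge0$.

\begin{lem}[Cycle and phase]\label{lem:phase}
The flow has a periodic orbit $\xi^*(t)=(q^*(t),x^*(t))$ with $x^*(t)\in[0,1]^n$ and period $T=2\pi/\omega$, which is ON on $[0,T_1)$ and OFF on $[T_1,T)$. There is a smooth matched function $\vartheta:M\to\R/2\pi\mathbb Z$ with $L_0\vartheta=\omega$ and $\vartheta(\xi^*(t))=\omega t$. For $U\in\cS$, put
\[
U^*(\varphi)=U(\xi^*(\varphi/\omega)),\qquad R_sU=U\circ\Phi_s-U^*(\vartheta+\omega s).
\]
Then $R_sU$ belongs to $\cS$, is jointly smooth in $(s,\xi)$, and satisfies
\begin{equation}\label{eq:decay}
\|R_sU\|_k\le C_ke^{-2\gamma s}\|U\|_{k+1},\qquad s\ge0,\ k\ge0 .
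\end{equation}
The quantities $T$, $T_1$, $x^*$, and $\vartheta$ with its derivatives, depend continuously on $\theta$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{ap:phase}.\end{IEEEproof}

We write $[U]_m$ for the $m$th Fourier coefficient of $U^*$. Thus $[U]_0$ is the mean of $U$ over the cycle. Let $Z(t)=\nabla\vartheta(\xi^*(t))$.

\begin{lem}[Nondegeneracy]\label{lem:nondeg}
We have $Z(0^+)-Z(0^-)=\zeta\nu$ with $\zeta\ne0$. Moreover, $D:=\frac1{2T}\int_0^T|\sigma^TZ|^2dt\ge c$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{ap:nondeg}.\end{IEEEproof}

Inside the deadband, let $S(q,x)=\vartheta(1-q,x)-\vartheta(q,x)$ be the phase shift caused by a change of mode. Then $L_1e^{\ii m\vartheta}=G_me^{\ii m\vartheta}$, where
\[
G_m=\tfrac{\ii m}2\operatorname{Tr}(\sigma\sigma^T\nabla^2\vartheta)-\tfrac{m^2}2|\sigma^T\nabla\vartheta|^2+\lambda(e^{\ii mS}-1).
\]
Let $\bar G_m$ be the mean of $G_m$ over the cycle, and define $\kappa_m=\ii m\omega+\varepsilon\bar G_m$. We have
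\begin{equation}\label{eq:kappa}
\re\bar G_m\le-Dm^2,\qquad|\bar G_m|\le Cm^2,\qquad|\operatorname{Im}\bar G_m|\le C|m| .
\end{equation}

\subsection{Standing Assumptions}

Assumption~\ref{as:par} and the next assumption hold in all that follows.

\begin{assumption}\label{as:init}
Given $\theta$, the initial state is $\xi^*(t)$ for the setpoint $0$, with $t$ uniform on $[0,T)$.
\end{assumption}

The last assumption says that the population is heterogeneous. We mention it wherever it is needed.

\begin{assumption}\label{as:het}
At the setpoint $0$, the random variable $\omega(\theta)$ has a density $p_\omega\in L^2(\R)$.
\end{assumption}

\begin{rem}
Multiplying all $\alpha_i$ by a common factor multiplies $\omega$ by that factor. So Assumption~\ref{as:het} holds, for example, if the thermal rates share a random factor that is independent of the other parameters and has a bounded density on a compact subinterval of $(0,\infty)$.
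\end{rem}

\subsection{A Representation That Is Uniform in Time}

Each command acts on functions of the state. For a switching command, let
\[
K_uU(q,x)=U(q,x)+\beta\,\bigl(U(1-q,x)-U(q,x)\bigr).
\]
For a ramp, let $K_uU$ be the composition of $U$ with the noise-free flow over the ramp. Put $k^u_{m,l}=[K_ue^{\ii l\vartheta}]_m$. Here $\vartheta$ refers to the setpoint after the command and $[\cdot]_m$ to the setpoint before it. For a program $\bu$ and $\bm\in\mathbb Z^j$, define
\begin{equation}\label{eq:amp}
A_\bm(\theta)=h\,k^{u_1}_{0,m_1}k^{u_2}_{m_1,m_2}\cdots k^{u_j}_{m_{j-1},m_j}\;\hat w(m_j\omega)\,\frac1T\int_0^{T_1}e^{-\ii m_j\omega t}dt ,
\end{equation}
where $\hat w(y)=\int w(r)e^{\ii yr}dr$, and $\omega,T,T_1$ refer to the final setpoint.

\begin{thm}[Representation]\label{thm:rep}
For every program $\bu$ and every $\theta\in\Theta$, the following statements hold uniformly in $s\in[0,\infty)^j$.
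\begin{enumerate}
\item[(a)] There is a complex measure $\mu^\theta_\bu$, depending measurably on $\theta$, such that
\[
Y^\theta_\bu(s)=\int e^{z\cdot s}\mu_\bu^\theta(dz)+O(\varepsilon),\qquad\int(1+|z|^{1/2})\,|\mu^\theta_\bu|(dz)\le C .
\]
It is carried by vectors $z\in\mathbb C^j$ whose coordinates each satisfy $z_i=0$ or $\re z_i\le-c\varepsilon$.
\item[(b)] With $\kappa_{m_i}$ evaluated at the setpoint after $u_i$,
\[
Y^\theta_\bu(s)=\sum_{\bm\in\mathbb Z^j}A_\bm(\theta)\exp\Bigl(\sum_i\kappa_{m_i}s_i\Bigr)+O\bigl(\varepsilon+e^{-\gamma\min_is_i}\bigr),
\]
and $|A_\bm|\le C_p(1+|\bm|)^{-p}$ for every $p$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{ap:rep}.\end{IEEEproof}

By part (b), after a transient the $n$-dimensional forward equation produces the same metered power, up to $O(\varepsilon)$, as a scalar equation on the circle with eigenvalues $\kappa_m$.

\subsection{Upper Bound}

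\begin{thm}[Upper bound]\label{thm:up}
Let $0<\delta\le1/2$ and $\varepsilon\le c\delta$. For every distribution of $\theta$ on $\Theta$,
\[
\max\{N(\delta),K(\delta)\}\le C\delta^{-2}\log(\Lambda/\delta).
\]
Moreover, $\lceil C\delta^{-2}\log(\Lambda/\delta)\rceil$ independent samples of $\theta$ with equal weights form a $\delta$-accurate cluster model with probability at least $1-\delta$. If $\theta$ takes finitely many values, then $N(\delta)\le C\delta^{-3J}$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{ap:up}.\end{IEEEproof}

\subsection{Echoes and the Lower Bound}

Let $\omega_->0$ be the essential infimum of $\omega(\theta)$ at the setpoint $0$.

\begin{defn}\label{def:echo}
Let $u$ be a switching command, or a ramp from $0$ to $0$. It is \emph{echoing} if, for the program $(u,u)$, the conditional expectation $E[A_{(-1,1)}\mid\omega]$ is not almost surely zero on $\{\omega<2\omega_-\}$.
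\end{defn}

Loads with the same frequency can differ in duty cycle and in thermal structure, so their echoes could cancel. We rule this out for one family of commands. Let $d=(b-a)\ell/g$ be the distance from the switch-on threshold, in the units of the setpoint. Fix a nonzero $\beta_*\in C_c^\infty(0,1)$ with $0\le\beta_*\le1$. The \emph{priority command of width $\eta$} switches an OFF load ON with probability $\beta_*(d/\eta)$ and leaves ON loads alone.

\begin{prop}[Echoes cannot cancel]\label{prop:echo}
There is $\eta_0>0$, depending only on $\Theta$ and $\beta_*$, such that every priority command of width $\eta\le\eta_0$ is echoing for every distribution satisfying Assumption~\ref{as:het}.
\end{prop}
\begin{IEEEproof}See Appendix~\ref{ap:echo}.\end{IEEEproof}

\begin{thm}[Lower bound]\label{thm:low}
Suppose that Assumption~\ref{as:het} holds and that the menu contains an echoing command $u$. For $0<\delta\le\delta_0$ and $\Lambda\ge\Lambda_0$,
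\begin{equation}\label{eq:low}
\min\{N(\delta),K(\delta)\}\ge c\,\min\Bigl\{\Lambda,\ \frac{\log\Lambda}{\delta^2\log(1/\delta)}\Bigr\}.
\end{equation}
The bound holds even if accuracy is required only for the program $(u,u)$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{ap:low}.\end{IEEEproof}

\begin{cor}\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:low}, both $N(\delta)$ and $K(\delta)$ satisfy~\eqref{eq:main}. In particular, for each fixed $\delta\le\delta_0$, both are of exact order $\log\Lambda$ as $\Lambda\to\infty$.
\end{cor}
\begin{IEEEproof}
Let $\Lambda^{-1/2}\le\delta\le\delta_0$, with $\delta_0$ small. Then $\Lambda\ge\Lambda_0$, $\varepsilon\le\delta^2\le c\delta$ and $\log(\Lambda/\delta)\le\frac32\log\Lambda$. The second term of the minimum in~\eqref{eq:low} is at most $2\Lambda$, because $y^2/\log y$ is increasing for $y\ge2$. Now apply Theorems~\ref{thm:up} and~\ref{thm:low}.
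\end{IEEEproof}

\begin{rem}
Linearity in the state is essential, since a nonlinear model could store the $J$ waiting times themselves. The constants are not optimized. In particular, $c$ and $\delta_0$ depend on the strength of the echo, which is of order $\eta^4$ for a narrow priority command.
\end{rem}

\section{Applications}

Assumption~\ref{as:het} holds throughout this section.

\subsection{Control by Setpoint Pulses}

A \emph{momentary pulse} of height $y\ge0$ raises $\upsilon$ from $0$ to $y$ for an instant. It switches ON exactly the OFF loads with $d\le y$.

\begin{cor}
Fix $\eta\le\eta_0$. Suppose that a linear model or a cluster model is $\delta$-accurate for all programs of two momentary pulses with heights in $[0,\eta]$. If $\delta\le\delta_0$ and $\Lambda\ge\Lambda_0$, its order or size is at least the right side of~\eqref{eq:low}. The constants may depend on $\eta$.
\end{cor}
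\begin{IEEEproof}
We have $\beta_*(d/\eta)=-\eta^{-1}\int_0^\eta\mathbf 1_{\{d\le y\}}\beta_*'(y/\eta)\,dy$, and the pulse of height $0$ does nothing. Take a Riemann sum. It shows that the transition kernel of the priority command $u$ is within $\delta$, in total variation, of a finite affine combination of pulse kernels. The coefficients have absolute sum at most $C$. The response is bilinear in the two kernels. Hence the same combination of the model's pulse matrices is a matrix $\mathsf B_u$ that makes the model $C\delta$-accurate for $(u,u)$. A cluster model is $C\delta$-accurate for $(u,u)$ for the same reason. Apply Proposition~\ref{prop:echo} and Theorem~\ref{thm:low}.
\end{IEEEproof}

\subsection{Diffusion as a Substitute for Heterogeneity}

Let the menu contain an echoing command, and fix a small $\delta$. By Theorem~\ref{thm:low}, no linear discretization of a diffusion model on a fixed number of cells stays $\delta$-accurate as $\Lambda$ grows, however its coefficients are retuned.

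Solving the equation exactly does not help when the added diffusion is weak. Consider a homogeneous population with any parameter in $\Theta$ and any noise intensity $\varepsilon'\le c\delta$. The last construction in Appendix~\ref{ap:up} gives it a $\delta$-accurate linear model of order $C\delta^{-3J}$, for all waiting times. If its response were within $\delta$ of the heterogeneous response, we would have $N(2\delta)\le C\delta^{-3J}$. This contradicts~\eqref{eq:low} for large $\Lambda$. These two statements make precise the objection to diffusion models raised in~\cite[Sec.~V-E]{ZZ}.

\subsection{Damping Without Forgetting}

Let $\varepsilon=0$ and let $u$ be echoing. Theorem~\ref{thm:rep}(b) and the Riemann--Lebesgue lemma give
\[
\lim_{s\to\infty}Y_{(u)}(s)=E[hT_1/T],\qquad
\lim_{s\to\infty}Y_{(u,u)}(s,s+t)=\sum_{l\in\mathbb Z}E\bigl[A_{(-l,l)}e^{\ii l\omega t}\bigr].
\]
The first limit is the natural damping of a heterogeneous population. The second is the Fourier transform of a measure whose restriction to $(0,2\omega_-)$ has density $E[A_{(-1,1)}\mid\omega]\,p_\omega$. It is therefore not constant in $t$. Without noise, the echo survives an arbitrarily long quiet period.

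\section{Conclusion}

We determined, up to a factor of order $\log(1/\delta)$, the number of states and the number of clusters needed to model a heterogeneous population of RC thermostatic loads, in the setting and range of Corollary~\ref{cor:main}. Both grow logarithmically in the horizon until noise erases the echoes, and random sampling is nearly optimal. Removing the logarithmic gap remains open. So does a matching upper bound for $\delta<\Lambda^{-1/2}$, for discontinuous setpoints, or for an unbounded number of commands.

\appendices

\section{Proof of Lemma~\ref{lem:phase} (Cycle and Phase)}\label{ap:phase}

Absorb $g\upsilon$ into $a$ and $b$. Let $\Pi$ be the return map, from one switch-on to the next, on the convex set $\mathcal P=\{x\in Q:\nu\cdot x=a\}$. It is smooth and preserves $\mathcal P\cap[0,1]^n$. By Brouwer's theorem it has a fixed point $x^*(0)$ in that set. This defines $\xi^*$.

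\emph{Step 1: contraction.} We use the norm $|x|_\nu=\sum_i\nu_i|x_i|$. (An $\ell^1$ argument for a different class of relay systems appears in~\cite{Megretski}.) Put $v_i=1-x_i$ during an ON interval and $v_i=x_i$ during an OFF interval, so that $\dot v_i=-\alpha_iv_i$. Compare one such interval of a trajectory with the corresponding interval of the cycle. Let their initial values be $v,v^*$ and their lengths $\tau,\tau^*$. The initial difference is $y=v-v^*$, and the final difference is
\[
y'_i=e^{-\alpha_i\tau}y_i+p_i,\qquad p_i=(e^{-\alpha_i\tau}-e^{-\alpha_i\tau^*})v^*_i .
\]
Both intervals start on one threshold and end on the other, so $\nu\cdot y=\nu\cdot y'=0$. Since $v_i^*\ge0$, the $p_i$ all have one sign. Hence
\[
|p|_\nu=\Bigl|\sum_i\nu_ie^{-\alpha_i\tau}y_i\Bigr|=\Bigl|\sum_i\nu_i(e^{-\alpha_1\tau}-e^{-\alpha_i\tau})y_i\Bigr|\le\sum_i\nu_i(e^{-\alpha_1\tau}-e^{-\alpha_i\tau})|y_i| .
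\]
It follows that $|y'|_\nu\le e^{-\alpha_1\tau}|y|_\nu$. Therefore $|\Pi x-x^*(0)|_\nu\le\rho\,|x-x^*(0)|_\nu$ on $\mathcal P$, with a uniform $\rho<1$.

The fixed point is in the relative interior of $\mathcal P$, so the derivative of $\Pi$ there has norm at most $\rho$. The derivative thus has norm at most $\rho_1=(1+\rho)/2$ on a ball of uniform radius. All orbits enter this ball within a bounded number of steps and stay in it. Induction on $k$ now gives
\begin{equation}\label{eq:Pi}
\|\Pi^j-x^*(0)\|_k\le C_k\rho_1^j .
\end{equation}
Indeed, by the chain rule, the $k$th derivative of $\Pi^{j+1}$ is the derivative of $\Pi$ applied to the $k$th derivative of $\Pi^j$, plus further terms. Each further term contains at least two lower derivatives of $\Pi^j$, so it is $O(\rho_1^{2j})$.

\emph{Step 2: the phase.} Let $t_j(\xi)$ and $x^j(\xi)$ be the time and the state of the $j$th switch-on. The difference $t_{j+1}-t_j$ is a smooth function of $x^j$ and equals $T$ at $x^*(0)$. By~\eqref{eq:Pi}, $jT-t_j$ converges in every $C^k$, at rate $\rho_1^j$, to a smooth function $\tilde\vartheta$. Put $\vartheta=\omega\tilde\vartheta$ modulo $2\pi$. This function is determined by the late switch-on times of the trajectory, regardless of their numbering. So it is matched, $L_0\vartheta=\omega$, and $\vartheta(\xi^*(t))=\omega t$. All limits above are uniform in $\theta$, which gives the continuity statements.

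\emph{Step 3: the remainder.} Let $U\in\cS$. The function $U(\Phi_s\xi)$ is smooth between the hypersurfaces $s=\tau(\xi)$, where $\tau$ runs over the switching times. Its derivatives in $s$ are $(L_0^kU)(\Phi_s\xi)$, and these are continuous across each hypersurface. In the coordinates $(s-\tau(\xi),\xi)$, all normal derivatives therefore agree from the two sides, and hence all derivatives agree. So $U(\Phi_s\xi)$ is jointly smooth, with $C^k$ norm at most $C_k\|U\|_k$ on bounded time intervals. In particular, $U^*$ is smooth.

The identity $L_0^k(U\circ\Phi_s)=(L_0^kU)\circ\Phi_s$ shows that $U\circ\Phi_s\in\cS$. Smooth functions of $\vartheta$ also belong to $\cS$. This proves that $R_sU\in\cS$, and it proves~\eqref{eq:decay} for bounded $s$.

For large $s$, choose $j=s/T+O(1)$ such that $s-t_j$ and $s+\tilde\vartheta-jT$ lie in $[0,C]$ on all of $M$. Let $F(r,x)=U(\Phi_r(1,x))$ on the convex set $[0,C]\times\mathcal P$. Then
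\[
R_sU=F(s-t_j,\,x^j)-F(s+\tilde\vartheta-jT,\,x^*(0)).
\]
The two arguments are bounded in $C^k$ and differ by $O(\rho_1^j)$ in $C^k$. Since $\|F\|_{k+1}\le C_k\|U\|_{k+1}$, we obtain~\eqref{eq:decay}.\hfill\qed

\section{Proof of Lemma~\ref{lem:nondeg} (Nondegeneracy)}\label{ap:nondeg}

Differentiating $f\cdot\nabla\vartheta=\omega$ gives $\dot Z_i=\alpha_iZ_i$ between switchings. Since $\vartheta$ is matched, its tangential derivatives on a threshold agree in the two modes. So $Z$ jumps by some $\zeta\nu$ at time $0$ and by some $\zeta'\nu$ at time $T_1$.

Suppose that $\zeta=0$. Periodicity gives
\[
Z_i(0)=-\zeta'\nu_i\,\frac{e^{\alpha_i(T-T_1)}}{e^{\alpha_iT}-1},
\]
so the entries of $Z(0)$ all have one sign. The entries of $f(1,x^*(0))$ are nonnegative and those of $f(0,x^*(0))$ are nonpositive. But both vectors have inner product $\omega>0$ with $Z(0)$. This is a contradiction.

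Suppose that $D=0$. Then $\sigma^TZ$ vanishes on both arcs of the cycle. The functions $e^{\alpha_it}$ are linearly independent, so $Z_i\equiv0$ whenever the $i$th row of $\sigma$ is nonzero. This gives $\zeta\nu_i=0$, again a contradiction. Continuity and compactness give $D\ge c$.\hfill\qed

\section{Proof of Theorem~\ref{thm:rep} (Representation)}\label{ap:rep}

Fix $\theta$.

\emph{Step 1: Dynkin's formula.} By variation of constants, $x(t)$ is the sum of a point of $[0,1]^n$ and a centered Gaussian vector with covariance $O(\varepsilon)$. This holds for all $t$ and whatever the mode history. So $x(t)$ lies outside $Q'=[-\Delta/2,1+\Delta/2]^n$ with probability $O(\varepsilon^2)$.

Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $Q'$ and is supported in the interior of $Q$. Write $\langle U\rangle_t=E[\chi(x(t))U(\xi(t))\mid\theta]$. Let $U(t,\xi)$ be smooth, and matched at each time $t$. There are finitely many switchings in bounded time, since $x$ is continuous, $b>a$, and $\lambda$ is bounded. Forced switchings do not change $\chi U$. As in~\cite[Prop.~2]{ZZ}, It\^o's formula therefore gives, between switching commands,
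\begin{equation}\label{eq:dynkin}
\frac d{dt}\langle U\rangle_t=\langle(\partial_t+L_0+\varepsilon L_1)U\rangle_t+O\bigl(\varepsilon^2\|U(t,\cdot)\|_1\bigr)
\end{equation}
in integrated form. The error collects the terms with derivatives of $\chi$, which vanish on $Q'$.

\emph{Step 2: commands.} We claim that, for $U\in\cS$,
\begin{equation}\label{eq:cmd}
K_uU\in\cS,\qquad\|K_uU\|_k\le C_k\|U\|_k,\qquad\langle U\rangle_{\text{after}}=\langle K_uU\rangle_{\text{before}}+O(\varepsilon\|U\|_2).
\end{equation}
For a switching command, $K_uU=U$ near both thresholds, and the last identity is exact.

For a ramp on $[0,t_1]$, let $V(t,\xi)$ be the value of $U$ at time $t_1$ along the noise-free trajectory that starts from $\xi$ at time $t$. The setpoint is constant near $t_1$. So the argument in Step~3 of Appendix~\ref{ap:phase}, with the terminal time as the variable, shows that $V$ is smooth and $\|V\|_k\le C_k\|U\|_k$. Also, $V$ is matched and $(\partial_t+L_0)V=0$. The setpoint is constant near $0$, so $L_0^kV=(-\partial_t)^kV$ is matched at $t=0$. Thus $K_uU=V(0,\cdot)\in\cS$. Applying~\eqref{eq:dynkin} to $V$ completes the proof of~\eqref{eq:cmd}.

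\emph{Step 3: averaging along the flow.} Let $G$ be smooth, but not necessarily matched. Define
\[
\cA G=\int_0^\infty w(r)\,G\circ\Phi_r\,dr,\qquad\cB G=\int_0^\infty\Bigl(\int_r^\infty w\Bigr)G\circ\Phi_r\,dr .
\]
Splitting the integrals at the switching times shows that both functions are smooth, with $C^k$ norms at most $C_k\|G\|_k$. Both depend only on the forward trajectory, so both are matched. Differentiation along the flow gives
\[
L_0\cB G=\cA G-G,\qquad L_0^k\cA G=(-1)^k\int_0^\infty w^{(k)}(r)\,G\circ\Phi_r\,dr .
\]
Hence $\cA G\in\cS$. Its mean over the cycle is the mean $\bar G$ of $G$. It follows that
\[
\psi=\cB G+\int_0^\infty R_r\cA G\,dr-\sum_{l\ne0}\frac{[\cA G]_l}{\ii l\omega}e^{\ii l\vartheta}
\]
is smooth and matched, and satisfies
\begin{equation}\label{eq:corr}
L_0\psi=\bar G-G,\qquad\|\psi\|_2\le C\|G\|_3 .
\end{equation}
Here we used~\eqref{eq:decay} and $L_0R_r=\partial_rR_r$.

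In the same way, $V(t,\cdot)=\int_0^\infty w(t-t_e+r)\,q\circ\Phi_r\,dr$ is smooth and matched. It vanishes for $t\ge t_e+C$, and $(\partial_t+L_0)V=-w(t-t_e)q$. By~\eqref{eq:dynkin},
\begin{equation}\label{eq:meter}
Y^\theta_\bu(s)=h\langle\cA q\rangle_{t_e}+O(\varepsilon).
\end{equation}

\emph{Step 4: waits.} For $U\in\cS$, put
\[
P_sU=\sum_m[U]_me^{\kappa_ms}e^{\ii m\vartheta}+R_sU .
\]
Then $P_sU\in\cS$ and $\|P_sU\|_k\le C_k\|U\|_{k+2}$. We claim that, over a wait of any length $s$,
\begin{equation}\label{eq:wait}
\langle U\rangle_{t+s}=\langle P_sU\rangle_t+O(\varepsilon\|U\|_5).
\end{equation}
This is exact when $\varepsilon=0$, so let $\varepsilon>0$. Write $U=\sum_m[U]_me^{\ii m\vartheta}+R_0U$.

For the last term, apply~\eqref{eq:dynkin} to the function that equals $R_{s-r}U$ at time $t+r$. This function is annihilated by $\partial_r+L_0$. By~\eqref{eq:decay},
\[
|\langle R_0U\rangle_{t+s}-\langle R_sU\rangle_t|\le C\varepsilon\int_0^\infty\|R_rU\|_2\,dr\le C\varepsilon\|U\|_3 .
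\]

For $m=0$, we have $\langle1\rangle_t=1+O(\varepsilon^2)$ at all times. For $m\ne0$, let $\psi_m$ be given by~\eqref{eq:corr} with $G=G_m$. Then $\|\psi_m\|_2\le C|m|^3$. The function $U_m=e^{\ii m\vartheta}(1+\varepsilon\psi_m)$ is matched, and
\[
(L_0+\varepsilon L_1)U_m=\kappa_mU_m+\varepsilon^2(L_1-\bar G_m)(e^{\ii m\vartheta}\psi_m).
\]
So~\eqref{eq:dynkin} gives $\frac d{dt}\langle U_m\rangle_t=\kappa_m\langle U_m\rangle_t+O(\varepsilon^2|m|^5)$. By~\eqref{eq:kappa} and Lemma~\ref{lem:nondeg}, $\re\kappa_m\le-c\varepsilon m^2$. Variation of constants, together with $U_m-e^{\ii m\vartheta}=O(\varepsilon|m|^3)$, yields
\[
\langle e^{\ii m\vartheta}\rangle_{t+s}=e^{\kappa_ms}\langle e^{\ii m\vartheta}\rangle_t+O(\varepsilon|m|^3)
\]
uniformly in $s$. Summing with $|[U]_m|\le C|m|^{-5}\|U\|_5$ proves~\eqref{eq:wait}.

\emph{Step 5: composition.} Start from~\eqref{eq:meter} and go backward in time using~\eqref{eq:wait} and~\eqref{eq:cmd}. By Assumption~\ref{as:init},
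\begin{equation}\label{eq:comp}
Y^\theta_\bu(s)=h\,[K_{u_1}P_{s_1}\cdots K_{u_j}P_{s_j}\cA q]_0+O(\varepsilon).
\end{equation}
Dropping the terms $R_{s_i}$ costs $O(e^{-\gamma\min_is_i})$ and leaves the series in (b). By~\eqref{eq:cmd},
\[
|k^u_{m,l}|\le C_p(1+|l|)^p(1+|m|)^{-p}\qquad\text{for every }p\ge0 .
\]
Use this with exponent $(i-1)p$ for the $i$th command, and use $|\hat w(m_j\omega)|\le C_p(1+|m_j|)^{-jp}$. The result is $|A_\bm|\le C_p\prod_i(1+|m_i|)^{-p}$. This proves (b).

For (a), apply Fourier inversion to the even extension of $s\mapsto e^{\gamma s}R_sU$:
\[
R_sU=\int_\R e^{(-\gamma+\ii r)s}\,\widehat R_rU\,dr,\qquad\widehat R_rU=\frac1\pi\int_0^\infty\cos(rs)\,e^{\gamma s}R_sU\,ds\in\cS .
\]
Two integrations by parts and~\eqref{eq:decay} give $\|\widehat R_rU\|_k\le C_k(1+r^2)^{-1}\|U\|_{k+3}$. Therefore
\[
P_sU=\int e^{zs}\,\mathcal T_zU\,\mathfrak m(dz),\qquad\int(1+|z|^{1/2})\|\mathcal T_zU\|_k\,\mathfrak m(dz)\le C_k\|U\|_{k+3}.
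\]
Here $\mathfrak m$ is counting measure on the points $z=\kappa_m$, indexed by $m$, together with Lebesgue measure on the line $z=-\gamma+\ii r$. The function $\mathcal T_zU\in\cS$ is $[U]_me^{\ii m\vartheta}$ in the first case and $\widehat R_rU$ in the second. Substituting this formula $j$ times into~\eqref{eq:comp} proves (a).\hfill\qed

\section{Proof of Theorem~\ref{thm:up} (Upper Bound)}\label{ap:up}

Restrict each $\mu_\bu^\theta$ to $\{|z|\le C\delta^{-2}\}$, keeping the same name. By the moment bound in Theorem~\ref{thm:rep}(a) and $\varepsilon\le c\delta$, the integral $\int e^{z\cdot s}d\mu^\theta_\bu$ remains within $\delta/4$ of $Y^\theta_\bu(s)$. Put $\mu_\bu=E\mu_\bu^\theta$.

\emph{Step 1: a finite set of waits.} Let $H'=\min\{H,C\varepsilon^{-1}\log(1/\delta)\}$, with $C$ large. Replace each $s_i$ by $\min\{s_i,H'\}$ and round it down to a grid of spacing $c\delta^3$. Recall that $z_i=0$ or $\re z_i\le-c\varepsilon$, and that $|z|\le C\delta^{-2}$. With suitable constants, this replacement changes $e^{z\cdot s}$ by at most a prescribed small multiple of $\delta$. The number of pairs of a program and a grid point is at most $(C\Lambda\delta^{-4})^J$.

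\emph{Step 2: sampling.} We approximate $\mu_\bu$ by an average $\mu'_\bu$ of $K$ independent random measures, in two ways.
\begin{itemize}
\item For clusters, average $\mu_\bu^{\theta^k}$ over independent samples $\theta^k$ of $\theta$.
\item For linear models, write $d\mu_\bu=\varsigma\,d|\mu_\bu|$ with $|\varsigma|=1$. Draw $z^k$ from $|\mu_\bu|/\|\mu_\bu\|$, and average the point masses of weight $\|\mu_\bu\|\varsigma(z^k)$ at $z^k$. Here $\|\mu_\bu\|$ is the total variation. If it is zero, take $\mu'_\bu=0$.
\end{itemize}
In both cases each random measure has mean $\mu_\bu$ and total variation at most $C$. By Hoeffding's inequality, for each $s$,
\[
\Pr\Bigl(\Bigl|\int e^{z\cdot s}d(\mu'_\bu-\mu_\bu)\Bigr|>\delta/4\Bigr)\le4e^{-cK\delta^2}.
\]
Take $K=\lceil C\delta^{-2}\log(\Lambda/\delta)\rceil$. With probability at least $1-\delta$, the deviation is at most $\delta/4$ for all programs and all grid points. By Step~1 it is then at most $\delta/2$ for all waits up to $H$. Adding the two errors of size $\delta/4$ proves the statements about clusters.

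\emph{Step 3: realization.} Use one source state, with initial value $1$. For each program $\bu$ of length $j$ and each atom $z$ of $\mu'_\bu$, use a chain of $j$ complex states, initially zero. During a wait of length $s$, the $i$th state of the chain is multiplied by $e^{z_is}$. A command $u$ acts linearly as follows. The source becomes zero. The $i$th state receives the old value of the $(i-1)$th state if $u=u_i$, and zero otherwise, where the source counts as state $0$.

After a program has been issued, the last state of a chain equals $e^{z\cdot s}$ if the chain belongs to that program, and zero otherwise. Let the output be the real part of the sum of the last states, weighted by the masses of the atoms. This is a $\delta$-accurate linear model. The number of programs is a constant, so its real order is at most $CK$.

\emph{Step 4: finitely many parameter values.} By~\eqref{eq:kappa} and $\varepsilon\le c$, we have $|\kappa_m|\ge c|m|$. So each coordinate of $z$ either takes one of at most $C\delta^{-2}$ values $\kappa_m$, or equals $-\gamma+\ii r$ with $|r|\le C\delta^{-2}$. Round $r$ to a grid of spacing $c\delta$. This changes $e^{z_is_i}$ by at most $c\delta s_ie^{-\gamma s_i}\le c\delta/\gamma$, for every $s_i\ge0$. The rounded measure has at most $C\delta^{-3J}$ atoms, and Step~3 realizes it.\hfill\qed

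\section{Proof of Proposition~\ref{prop:echo} (Echoes Cannot Cancel)}\label{ap:echo}

For small $\eta$, the priority command is a profile. For $m\ne l$,
\[
k^u_{m,l}=\frac1T\int_{T_1-T}^0\beta_*(d/\eta)\,(e^{\ii lS}-1)\,e^{\ii(l-m)\omega t}\,dt,
\]
where $d$ and $S$ are evaluated at $\xi^*(t)$. On this OFF arc, $d$ decreases to $0$ with speed at least $\alpha_1a/g$. Let $v>0$ be its final speed. Only times with $|t|\le C\eta$ contribute, and at those times the speed is $v+O(\eta)$.

The function $S(0,\cdot)$ vanishes at $x^*(0)$ and has gradient $\zeta\nu$ there. Hence $S=\zeta gd+O(\eta^2)$. Change the variable of integration from $t$ to $d$. For distinct $m,l\in\{-1,0,1\}$, we obtain
\[
k^u_{m,l}=\ii lX\eta^2+O(\eta^3),\qquad X=\frac{\zeta g}{Tv}\int_0^1y\,\beta_*(y)\,dy .
\]
The number $X$ is real, and it is nonzero by Lemma~\ref{lem:nondeg}. By~\eqref{eq:amp}, $A_{(-1,1)}=-\ii\,\hat w(\omega)A'$, where
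\[
A'=h\,k^u_{0,-1}k^u_{-1,1}\,\frac{1-e^{-\ii\omega T_1}}{2\pi},\qquad
\re A'=hX^2\,\frac{1-\cos\omega T_1}{2\pi}\,\eta^4+O(\eta^5).
\]
Since $0<\omega T_1<2\pi$, the coefficient of $\eta^4$ is positive. It is also continuous on $\Theta$. So there is $\eta_0$ such that $\re A'>0$ on all of $\Theta$ when $\eta\le\eta_0$. Then $E[A'\mid\omega]\ne0$ almost surely.

The function $\hat w$ is entire and $\hat w(0)=1$. Since $\omega$ has a density, $\hat w(\omega)\ne0$ almost surely. Thus $E[A_{(-1,1)}\mid\omega]\ne0$ almost surely, and the event $\{\omega<2\omega_-\}$ has positive probability.\hfill\qed

\section{Proof of Theorem~\ref{thm:low} (Lower Bound)}\label{ap:low}

Write $Y=Y_{(u,u)}$ and $A=A_{(-1,1)}$. Since $u$ is echoing, there is a real $\hat\phi\in C_c^\infty(0,2\omega_-)$ with
\[
\Gamma_0:=E[A\,\hat\phi(\omega)^2]\ne0 .
\]
Let $\phi$ be the Schwartz function with $\int\phi(r)e^{\ii yr}dr=\hat\phi(y)$. Put $L=c_0\Lambda$ and $I=[2L,3L]$, where $c_0\le1/4$ is chosen below. Then $4L\le H$ and $\varepsilon L\le c_0$. For $s,s'\in I$, define
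\[
(\mathcal FY)(s,s')=\int_{-L}^L\int_{-L}^L\overline{\phi(r)}\,\phi(r')\,Y(s+r,s'+r')\,dr\,dr' .
\]

\emph{Step 1: isolating the echo.} For $s\in I$ and $|r|\le L$, the bounds~\eqref{eq:kappa} give
\[
|e^{\kappa_m(s+r)}-e^{\kappa_ms}e^{\ii m\omega r}|\le C\varepsilon m^2|r| .
\]
Insert Theorem~\ref{thm:rep}(b) into $\mathcal F$, and use the rapid decay of $\phi$ and of $A_{(m,l)}$. For every $\theta\in\Theta$ we obtain
\begin{equation}\label{eq:filt}
(\mathcal FY^\theta)(s,s')=\sum_{m,l}A_{(m,l)}\,\hat\phi(-m\omega)\,\hat\phi(l\omega)\,e^{\kappa_ms+\kappa_ls'}+O(1/L).
\end{equation}
Almost surely $\omega\ge\omega_-$, and then only $(m,l)=(-1,1)$ contributes. Hence $\mathcal FY=\Gamma+O(1/L)$, where
\[
\Gamma(s,s')=E\bigl[A\,\hat\phi(\omega)^2\,e^{\varepsilon(\bar G_{-1}s+\bar G_1s')}\,e^{\ii\omega(s'-s)}\bigr].
\]

\emph{Step 2: $\Gamma$ is concentrated near the diagonal.} We have $|\Gamma|\le C$ and $|\Gamma(s,s)-\Gamma_0|\le Cc_0$. Fix $c_0$ so that $|\Gamma(s,s)|\ge\frac34|\Gamma_0|$ on $I$.

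Let $X(\theta)$ be bounded. By Plancherel's theorem, the function $t\mapsto E[Xe^{\ii\omega t}]$ has $L^2(\R)$ norm at most $\sqrt{2\pi}\,\|p_\omega\|_{L^2}\sup|X|$. So the kernel $E[Xe^{\ii\omega(s'-s)}]$ has $L^2(I^2)$ norm at most $C\sqrt L\sup|X|$. Expand $e^{\varepsilon\bar G_{-1}s}$ and $e^{\varepsilon\bar G_1s'}$ in power series. Since $\varepsilon s,\varepsilon s'\le1$, the triangle inequality gives
\begin{equation}\label{eq:HS}
\|\Gamma\|_{L^2(I^2)}\le C\sqrt L\sum_{k,k'\ge0}\frac{C^{k+k'}}{k!\,k'!}\le C\sqrt L .
\end{equation}

\emph{Step 3: a model gives a kernel of low rank.} Say that a kernel has rank at most $R$ if it is a sum of $R$ products $f_k(s)g_k(s')$ of continuous functions. The prediction of a linear model of order $N$ is
\[
\widehat Y(s,s')=(\mathsf c_0e^{\mathsf A_0s'}\mathsf B_u)(e^{\mathsf A_0s}\mathsf B_u\mathsf z_0).
\]
So $\mathcal F\widehat Y$ has rank at most $R=N$.

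For a cluster model of size $K$, apply~\eqref{eq:filt} to each center. Since $\omega\ge c$ on $\Theta$, at most $C$ values of $m$ contribute for each center. The weights are nonnegative and sum to one, so $\mathcal F\widehat Y$ is within $C/L$ of a kernel of rank at most $R=CK$.

In both cases, $\delta$-accuracy gives a kernel $\widetilde\Gamma$ of rank at most $R$ with
\[
|\widetilde\Gamma-\Gamma|\le C(\delta+1/L)\qquad\text{on }I^2 .
\]

\emph{Step 4: the rank bound.} We follow~\cite{Alon}. Suppose first that $L^{-1/2}\le\delta\le\delta_0$. Then $|\widetilde\Gamma-\Gamma|\le C\delta$, and $|\widetilde\Gamma(s,s)|\ge|\Gamma_0|/2$ if $\delta_0$ is small. For an integer $p\ge1$, put
\[
\Psi(s,s')=\bigl(\widetilde\Gamma(s,s')/\widetilde\Gamma(s,s)\bigr)^p .
\]
By the multinomial theorem, $\Psi$ has rank at most $\binom{R+p-1}p$. It equals $1$ on the diagonal, so the corresponding operator on $L^2(I)$ has trace $L$. By~\eqref{eq:HS} and $|\Gamma|\le C$, there is $C_1$, independent of $p$, such that
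\[
\|\Psi\|^2_{L^2(I^2)}\le C_1^{p}\,(L+\delta^{2p}L^2).
\]
The squared modulus of the trace of a finite-rank operator is at most its rank times its squared Hilbert--Schmidt norm. This is the Cauchy--Schwarz inequality for the singular values. Therefore
\[
\Bigl(\frac{e(R+p)}p\Bigr)^p\ge\binom{R+p-1}p\ge\frac{C_1^{-p}}{L^{-1}+\delta^{2p}} .
\]
Choose $p=\lfloor\log L/(2\log(1/\delta))\rfloor$. Then $p\ge1$ and $L^{-1}\le\delta^{2p}$. Taking $p$th roots gives $R/p+1\ge(2eC_1\delta^2)^{-1}$. If $\delta_0$ is small, it follows that
\[
R\ge c\,\frac{p}{\delta^2}\ge c\,\frac{\log L}{\delta^2\log(1/\delta)} .
\]

Finally, choose $\Lambda_0$ so that $L^{-1/2}\le\delta_0$ and $\log L\ge\frac12\log\Lambda$ whenever $\Lambda\ge\Lambda_0$. If $\delta<L^{-1/2}$, the model is also $L^{-1/2}$-accurate, and the last inequality gives $R\ge cL$. The two cases together prove~\eqref{eq:low}.\hfill\qed

\end{document}
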